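# On the Capacity of BERT to Reason with Minima and Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

A model's failure to learn deduction is informative only if the model could have represented it. Zhang et al. (2022) give this guarantee for their SimpleLogic problems: an $n$-layer BERT has parameters that solve every problem of reasoning depth at most $n-2$. How little machinery does the guarantee need? We prove it with one operation, a lookup that returns the least value stored under the nearest key. This operation parses the text, performs the deduction and retrieves the answer. Deduction updates one integer per token and needs no threshold, so all feed-forward weight matrices can be zero. The proof is self-contained and covers softmax attention, residual connections and layer normalization.

## 1 Introduction

Transformers can be trained to draw conclusions from facts and rules written in English (Clark et al., 2020). Zhang et al. (2022) found that this skill breaks down when the same problems are sampled differently. To rule out a lack of capacity as the cause, they constructed parameters with which BERT (Devlin et al., 2019) performs forward chaining.

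Their construction works with truth values. Attention retrieves approximate truth values for the premises of a rule, and a feed-forward network thresholds them into a new truth value. This leads us to ask: *does the proof need truth values at all?*

We show that it does not. We give each predicate a nonnegative **cost** and read cost zero as "proved". Three observations then carry the proof.

*O1:* A sum of costs is zero when all of them are, and a minimum is zero when one of them is. Sums and minima therefore express AND and OR without a threshold.

*O2:* An attention head can return the least value stored under a key, and BERT already adds the outputs of its heads. With positions as keys, the same kind of head parses the text.

*O3:* The problem space is finite, so a single limit handles both softmax and layer normalization.

## 2 SimpleLogic and the Capacity of BERT

### 2.1 Problem Space and Model Definition

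**Problems.** An example consists of facts, rules and a query predicate $Q$, over a vocabulary of 150 predicates. It has between 1 and 30 facts and at most 120 rules. A rule has one to three *premises* and one *conclusion*. A *clause* is a rule or a fact, where a fact is viewed as a conclusion with no premises. SimpleLogic imposes further restrictions, including a cap on depth, which we do not need.

Let $S_0$ be the set of facts, and let $S_{t+1}$ be the set of conclusions of clauses whose premises all lie in $S_t$. Thus $S_t$ consists of the predicates with a proof tree of depth at most $t$. The label is True if $Q$ lies in some $S_t$, and the least such $t$ is then the reasoning depth. Our model will be correct on all False examples, so their depth plays no role.

**Text.** We use the template of Zhang et al. (2022, Sec. 2.1). A fact is written `Alice is D .` and a rule is written `A , D .` or `A and B , D .` or `A and B and C , D .` The input is

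> `[CLS]` *facts* *rules* `[SEP] Query : Alice is Q . [SEP]`

Segment 0 ends with the first `[SEP]`, and the rest is segment 1. As in the original construction, each word or punctuation mark is one token, and the position table is long enough to hold the input.

**Model.** We use the dimensions of BERT-base: width $d=768$ and 12 heads of dimension 64. BERT adds token, position and segment embeddings and normalizes the sum. Each layer then computes

$$x\leftarrow \mathrm{LN}(x+\mathrm{Att}(x)),\qquad x\leftarrow \mathrm{LN}(x+\mathrm{FF}(x)).$$

Here Att is multi-head softmax attention with affine query, key, value and output maps, and FF is a feed-forward network ending in an affine map. Each normalization has its own parameters $\gamma,\beta\in\mathbb R^d$:

$$\mathrm{LN}(x)=\gamma\odot\frac{x-\mathrm{mean}(x)}{\sqrt{\mathrm{var}(x)+\varepsilon}}+\beta .$$

The final state of `[CLS]` passes through a tanh pooling layer and a linear classifier.

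### 2.2 Minima and Sums Are Enough to Solve SimpleLogic

**Theorem 1** (Zhang et al., 2022). *For every $n\ge2$, the parameters of an $n$-layer BERT can be chosen so that it answers True on a SimpleLogic example exactly when $Q\in S_{n-2}$. In particular, it is correct on every example of reasoning depth at most $n-2$.*

We outline the construction here; Appendix A contains the complete proof. Layer 1 copies the premises of each clause to the token of its conclusion. It gives every other occurrence of a predicate a positive penalty, and it gives the facts cost zero. Layers 2 through $n-1$ each apply

$$\text{cost of a token}\ \leftarrow\ \text{its penalty}+\sum_{\text{its premises }P}\ \min_{\text{occurrences of }P}\text{cost}.$$

The cost of a predicate is the least cost of its occurrences. After $t$ updates, the predicates of cost zero are exactly those in $S_t$ (Table 1). Layer $n$ looks up the cost of $Q$.

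| Updates | smart | evil | sad | calm | proud |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 0 | **0** | 1 | 1 | 1 | 1 |
| 1 | **0** | **0** | 1 | 1 | 2 |
| 2 | **0** | **0** | **0** | 1 | 2 |

*Table 1: Predicate costs for "Alice is smart. smart, evil. smart and evil, sad. calm and sad, proud. proud, calm." with query "sad". Only the zeros matter.*

## 3 Costs Shorten the Construction

We keep the layout of Zhang et al. (2022, App. C): a parsing layer, one layer per reasoning step, one head per premise, and an always-true dummy for missing premises. Their attention also favors proved occurrences of a predicate. The rest becomes simpler.

**Predicates need no signatures.** The original proof finds well-separated unit vectors by random trials and stores four of them for each rule. We represent a predicate by its number in the vocabulary.

**Reasoning needs no rounding.** The original proof confines attention outputs to $[0,0.2]\cup[0.8,1]$, builds an AND gate from two ReLUs, and resets the premise bits after each step. We use one recurrence, whose correctness is O1.

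**Parsing needs no new mechanism.** The original proof specifies what the parser must output and leaves its weights to the released code. It does not discuss normalization. Our parser is four formulas in the same lookup, and normalization takes one identity.

**Discussion.** The construction uses 32 coordinates and at most nine heads per layer, and all reasoning layers share their parameters. Theorem 1 concerns the existence of real parameters. Ours are large, and we make no claim about their behavior in a particular floating-point format.

## 4 Related Work

Besides Zhang et al. (2022), two constructions are close to ours. Xue et al. (2024) perform a forward-chaining step with one attention head and a feed-forward clamp. Their model runs autoregressively on rules already encoded as binary vectors, and it omits normalization. Thuy and Yamamoto (2024) perform top-down derivation with hard attention and a Heaviside function, for clauses with distinct conclusions. Both constructions threshold after attention, and neither parses text, so neither gives Theorem 1 as it stands. Vompa and Tammet (2026) study experimentally how trained models scale on SimpleLogic.

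Our ingredients come from other lines of work. Minimizing a sum of premise costs over rules is classical: it appears in Knuth's (1977) generalization of Dijkstra's algorithm and in the additive planning heuristic of Bonet and Geffner (2001). Alpay and Senturk (2026) relate sharp attention to max-plus algebra. Describing a Transformer by a program follows Weiss et al. (2021). Lookup by a quadratic score and tie-breaking by a small perturbation are standard (see Yang et al., 2025). We center vectors with negated copies, as Chiang and Cholak (2022) do, and bypass normalization with a large constant, as Akyürek et al. (2023) do. Our contribution is to combine these ideas so that one operation proves the whole theorem. The proof assumes no result from these papers.

## 5 Conclusion

The capacity theorem for SimpleLogic follows from one lookup and one recurrence. Once "proved" is represented by cost zero, attention heads supply the disjunctions and their sum supplies the conjunctions. The feed-forward networks are needed neither for parsing nor for reasoning.

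## A Proof of Theorem 1

We first write an exact integer program (A.1–A.3) and then give BERT parameters that run it (A.4).

### A.1 Registers and Lookups

Identify tokens with numbers: `[CLS]` is $0$, the predicates are $1,\dots,150$, and the other tokens are $151,\dots,V$. Let $w(i)$ and $s(i)$ be the token and segment at position $i\in\{0,\dots,N\}$.

Each position holds a vector $z(i)$ of 15 integer *registers*. Nine of them never change:

$$p(i)=i,\quad i^2,\quad w(i),\quad w(i)^2,\quad s(i),\quad \mathbf 1[i=0],\quad \mathbf 1[w(i)\ne\sigma]\ \text{ for }\sigma\in\{\mathtt{period},\mathtt{comma},\mathtt{and}\}.$$

Each of these depends only on the token, only on the position or only on the segment. The other six, $a_1,a_2,a_3,e,c,q$, start at zero.

An *expression* is an affine function of the registers at one position. A *key* is one of $p,w,s$. The square of each key is stored in a register, since $s^2=s$. For an integer $x$, a key $k$ and an expression $v$, define the *lookup*

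$$L(x;k,v)=\min\{\,v(j): j\text{ minimizes }|x-k(j)|\,\}.$$

A *program layer* evaluates, at every position $i$, at most 12 lookups $L(u(i);k,v)$, each with its own key $k$ and integer-valued expressions $u,v$. It then adds an affine function of the results to $z(i)$.

The key $p$ reads at a fixed offset: $L(i+h;p,v)=v(i+h)$. Here and below, an index outside $\{0,\dots,N\}$ stands for the nearest endpoint. With $h=0$, a position can read its own registers, and so can overwrite one by subtracting its old value.

### A.2 Parsing Layer Construction

Let $\sigma_1=\mathtt{comma}$ and $\sigma_2=\sigma_3=\mathtt{and}$. Layer 1 sets

$$
\begin{aligned}
a_r(i)&=w(i-2r)-V\cdot\mathbf 1[w(i-2r+1)\ne\sigma_r]\qquad(r=1,2,3),\\
e(i)&=s(i)-\mathbf 1[i=0]+\mathbf 1[w(i+1)\ne\mathtt{period}],\\
c(i)&=e(i)+\mathbf 1[w(i-1)=\mathtt{comma}],\\
q(i)&=L(1;s,w).
\end{aligned}
$$

This takes nine lookups: six for the $a_r$, two for $e$ and one for $q$. The formula for $c$ reuses them.

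The least token in segment 1 is its only predicate, so $q(i)=Q$. The conclusions of clauses are exactly the tokens in segment 0 that precede a period. Hence the penalty $e$ is nonnegative and vanishes exactly at conclusions and at position 0.

If $i$ is the position of a conclusion `D`, the three tokens tested by the $a_r$ are as follows.

| Clause | $w(i-1)$ | $w(i-3)$ | $w(i-5)$ |
|---|---|---|---|
| `Alice is D .` | is | period or `[CLS]` | is or `[CLS]` |
| `A , D .` | **comma** | period | is or comma |
| `A and B , D .` | **comma** | **and** | period |
| `A and B and C , D .` | **comma** | **and** | **and** |

So $a_r(i)$ is the $r$-th premise from the right if there is one, and $a_r(i)\le0$ otherwise. Also $a_r(0)=-V$ and $c(0)=0$.

### A.3 Reasoning and Output Layer Construction

Write $c_t$ for the register $c$ after $t$ reasoning layers, and put $C_t(x)=L(x;w,c_t)$. For a predicate $P$ in the input, $C_t(P)$ is the least cost of an occurrence of $P$. Each of layers $2,\dots,n-1$ computes

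$$c_{t+1}(i)=e(i)+C_t(a_1(i))+C_t(a_2(i))+C_t(a_3(i)).\tag{1}$$

This takes four lookups, the fourth supplying $e(i)-c_t(i)$.

**Property** (Zero cost means proved). *For every predicate $P$ in the input, $C_t(P)$ is a nonnegative integer, and it is zero exactly when $P\in S_t$.*

*Proof.* All costs are nonnegative integers, by (1) and induction. The token nearest to any $x\le0$ is `[CLS]`, so $C_t(x)=c_t(0)$ for such $x$. Thus $c_{t+1}(0)=3c_t(0)$, which gives $c_t(0)=0$ for all $t$. Missing premises therefore contribute nothing to (1).

Now let $i>0$. We have $c_0(i)=0$ exactly when $i$ is a conclusion not preceded by a comma, that is, a fact. By (1) and induction, $c_{t+1}(i)=0$ exactly when $i$ is the conclusion of a clause whose premises all lie in $S_t$. Taking the minimum over the occurrences of $P$ gives the claim. ∎

Layer $n$ overwrites $c(i)$ with $L(q(i);w,c)=C_{n-2}(Q)$, using two lookups. At the end of the program,

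$$c(0)=0\ \text{ if }Q\in S_{n-2},\qquad c(0)\ge1\ \text{ otherwise.}\tag{2}$$

### A.4 BERT Parameters Construction

For $z\in\mathbb R^{15}$, let $E(z)=(z,-z,0,\dots,0)\in\mathbb R^d$. We choose parameters depending on one number $\lambda>0$. We show by induction over layers that, on each example, the hidden state at position $i$ has the form $E(z_\lambda(i))$, where $z_\lambda(i)$ tends to the program's $z(i)$ as $\lambda\to\infty$.

**Embeddings and normalization.** Choose the three embeddings so that they sum to $E$ of the initial registers, and set the feed-forward networks to zero. Then add $\lambda b$, where $b=(0,\dots,0,1,-1)$, to the input of every LN. For the first LN this is done through the position embeddings, and for the others through the output bias of the preceding sublayer.

In every LN, take $\beta=0$, and let $\gamma$ be $\lambda\sqrt{2/d}$ on the first 30 coordinates and $0$ elsewhere. The vector $E(z)+\lambda b$ has mean $0$ and variance $2(\|z\|^2+\lambda^2)/d$, so

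$$\mathrm{LN}(E(z)+\lambda b)=\frac{\lambda}{\sqrt{\lambda^2+\|z\|^2+d\varepsilon/2}}\;E(z).$$

The factor tends to 1 when $z$ stays bounded. Normalization therefore preserves both the form of a hidden state and its limit. This starts the induction and handles the feed-forward sublayers.

**Attention.** There are finitely many examples, so we can fix $\delta>0$ such that $\delta\,|v(j)-v(j')|<1$ for all positions $j,j'$ in every lookup the program performs. Give each lookup $L(u(i);k,v)$ one head, with

$$\text{query }\ 8\lambda\,\big(2u(i),\,-1\big),\qquad \text{key }\ \big(k(j),\ k(j)^2+\delta v(j)\big),\qquad \text{value }\ v(j),$$

each padded with zeros. These maps are affine in the hidden state, because $k(j)^2$ is read from its register. The factor 8 cancels BERT's division by $\sqrt{64}$.

By the induction hypothesis, the score from $i$ to $j$, divided by $\lambda$, tends to

$$u(i)^2-\big(u(i)-k(j)\big)^2-\delta v(j),$$

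evaluated on the program's exact registers. The squares are integers. By the choice of $\delta$, the maximizers $j$ of this limit are the positions whose key is nearest to $u(i)$ and, among those, whose value is least.

The score of any other position trails that of a maximizer by an amount tending to infinity, so its softmax weight tends to zero. All values stay bounded, and the value at every maximizer tends to $L(u(i);k,v)$. Hence the head's output tends to $L(u(i);k,v)$, however the weight is shared among the maximizers.

Let the attention output map apply the program layer's affine function to the head outputs, followed by $E$. Since $E$ is linear, the residual connection adds the result to the registers. This completes the induction.

**Classifier.** Let one pooling unit compute $\tanh\big(\tfrac12-c(0)\big)$ from the final state of `[CLS]`, and let the classifier answer True when this unit is positive. By (2), its limit is positive if $Q\in S_{n-2}$ and negative otherwise. Each example is therefore answered as Theorem 1 requires for all sufficiently large $\lambda$. There are finitely many examples, so one $\lambda$ works for all of them. ∎
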